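# Minimization of the Tikhonov Functional: an Elementary Proof in the Continuous Setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the representer theorem of De Vito, Rosasco, Caponnetto, Piana and Verri for the expected risk with a squared norm penalty. The kernel is continuous on a compact set. The loss is measurable, nonnegative, convex in the prediction and bounded on bounded sets, and it need not be differentiable. A single maximization over the lines lying below the loss gives the existence, the uniqueness and the explicit form of the minimizer. No subdifferential calculus, duality theorem or measurable selection theorem is used.

## 1. Definitions

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ be compact, and let $\rho$ be a Borel probability measure on $Z=X\times Y$. All integrals are over $Z$, and "a.e." refers to $\rho$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$ on $X$ (Aronszajn, 1950). Put $K_{\mathbf x}=K(\mathbf x,\cdot)$ and $\kappa=\max_{\mathbf x}\sqrt{K(\mathbf x,\mathbf x)}$. Every $f\in\mathcal H$ is continuous and satisfies

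$$f(\mathbf x)=\langle f,K_{\mathbf x}\rangle_{\mathcal H},\qquad |f(\mathbf x)|\le\kappa\|f\|_{\mathcal H}.\tag{1}$$

For a loss $V:Y\times\mathbb R\to[0,\infty)$ and $\lambda>0$, the expected risk and the Tikhonov functional are

$$I[f]=\int V(y,f(\mathbf x))\,d\rho,\qquad J[f]=I[f]+\lambda\|f\|_{\mathcal H}^2 .$$

The subgradient $(\partial V)(y,u)$ is the set of $c\in\mathbb R$ such that $V(y,w)\ge V(y,u)+c(w-u)$ for all $w\in\mathbb R$.

We prove the following statement, which contains the main theorem of De Vito et al. (2003).

**Theorem 1** *Let $V\ge0$ be measurable, convex in its second argument and bounded on bounded sets, and let $\lambda>0$. Then $J$ has exactly one minimizer $f_\lambda\in\mathcal H$, and there is a bounded measurable $\alpha:Z\to\mathbb R$ such that*

$$f_\lambda(\mathbf s)=-\frac1{2\lambda}\int K(\mathbf s,\mathbf x)\,\alpha(\mathbf x,y)\,d\rho(\mathbf x,y)\qquad\text{for all }\mathbf s\in X,\tag{2}$$

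$$\alpha(\mathbf x,y)\in(\partial V)(y,f_\lambda(\mathbf x))\qquad\text{for all }(\mathbf x,y)\in Z.\tag{3}$$

*Conversely, if an element of $\mathcal H$ and a measurable $\alpha$ satisfy (2), and satisfy (3) a.e., then that element is the minimizer.*

Section 2 describes the known proofs and the ideas we borrow. Section 3 compares our hypotheses with the original ones, and Section 4 contains the two facts on convexity that we need. Section 5 explains the idea and Section 6 gives the proof. Section 7 closes with some comments.

## 2. Previous work

De Vito et al. (2003) disintegrate $\rho$, average the loss over $y$, and differentiate the average from each side. They then quote from Ekeland and Turnbull (1983) the continuity of an integral functional on $L^2$, the formula for its subgradient, and the sum and chain rules. Subdifferential calculus also underlies the version for classification in Steinwart (2003), the extension in De Vito et al. (2004), and the textbook proof in Steinwart and Christmann (2008, Theorem 5.8). A precursor of these results is due to Zhang (2001).

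A second route is taken by Salzo and Suykens (2016, Theorem 3.1). They treat regression in Banach spaces by means of the Fenchel–Rockafellar duality theorem. On this route one also has to compute the conjugate of an integral functional under the integral sign (Rockafellar, 1968).

Our proof is closest to the second route, and its ingredients have known sources.

- The functional $D$ below is the Fenchel dual objective, with a free intercept in place of the conjugate of the loss.
- Bounding a regularized risk from below by affine minorants is the principle of bundle methods (Teo et al., 2010).
- The averaging step in Lemma 7 is a conditional gradient step (Frank and Wolfe, 1956). Shalev-Shwartz and Zhang (2013, Lemma 1) and Bach (2015) bound the gain from such a step by means of the duality gap. They work in finite dimension, take duality as known, and deduce rates of convergence.

What we add is the observation that this one step, taken in a suitable bounded set of lines, proves all of Theorem 1. We do not know of an earlier proof along these lines. We claim no novelty for the statement itself.

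## 3. Hypothesis

**Definition 2** *A loss function is a map $V:Y\times\mathbb R\to[0,\infty)$ such that*

1. *$V$ is Borel measurable;*
2. *$V(y,\cdot)$ is convex for every $y\in Y$;*
3. *$V$ is bounded on $Y\times[-r,r]$ for every $r>0$.*

These are the hypotheses of Theorem 1. By (1) and condition 3, $I[f]$ is finite for every $f\in\mathcal H$.

**Remark 3** *De Vito et al. (2003) assume conditions 1 and 2 and the bound $V(y,w)\le aw^2+b$, which implies condition 3. They also require $V$ to be a function of $yw$ or of $w-y$, which we do not need. Every loss they admit is therefore covered here. So is the exponential loss $e^{-yw}$, which their bound excludes.*

## 4. Convex functions

Both facts in this section are classical.

**Remark 4** *A convex function $\varphi:\mathbb R\to\mathbb R$ has monotone difference quotients. Hence it has a finite right derivative at every $u$, and $\varphi(w)\ge\varphi(u)+\varphi'_+(u)(w-u)$ for all $w$.*

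**Proposition 5** *Let $C$ be a nonempty, bounded, closed and convex subset of a Hilbert space. If $D:C\to\mathbb R$ is continuous, concave and bounded above, then it attains its supremum.*

**Proof** The sets $C_n=\{p\in C: D(p)\ge\sup D-1/n\}$ are nonempty, closed, convex and decreasing. Let $p_n$ be the point of least norm in $C_n$. For $k\ge n$ we have $p_k\in C_n$, so $\langle p_n,p_k-p_n\rangle\ge0$, that is,

$$\|p_k-p_n\|^2\le\|p_k\|^2-\|p_n\|^2 .$$

The bounded sequence $\|p_n\|^2$ is thus nondecreasing and converges. Hence $(p_n)$ is Cauchy, and its limit lies in every $C_n$. ■

## 5. Informal discussion

At each point $(\mathbf x,y)$, replace $V(y,\cdot)$ by a line $w\mapsto\alpha(\mathbf x,y)w+\beta(\mathbf x,y)$ lying below it. This turns $J$ into a quadratic functional, whose minimizer $f_\alpha$ is the right side of (2). Its minimum value $D(\alpha,\beta)$ is a lower bound for $J$.

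Now choose the lines that make this bound largest. They must touch the loss at $w=f_\alpha(\mathbf x)$, since otherwise moving them slightly towards the tangents there would raise the bound. The slope of a line touching from below is a subgradient, and this is (3).

## 6. Proof

For $\alpha\in L^1(Z,\rho)$, the Riesz theorem and (1) give a unique $f_\alpha\in\mathcal H$ such that

$$2\lambda\langle f_\alpha,h\rangle_{\mathcal H}=-\int\alpha\,h(\mathbf x)\,d\rho\qquad\text{for all }h\in\mathcal H.\tag{4}$$

The map $\alpha\mapsto f_\alpha$ is linear, and $2\lambda\|f_\alpha\|_{\mathcal H}\le\kappa\int|\alpha|\,d\rho$. Taking $h=K_{\mathbf s}$ shows that $f_\alpha(\mathbf s)$ is the right side of (2).

Fix the constants

$$R=\kappa\sqrt{I[0]/\lambda},\qquad M=\sup\{V(y,w): y\in Y,\ |w|\le 2R+1\}.$$

Let $C$ be the set of pairs $(\alpha,\beta)$ of measurable functions on $Z$, modulo null sets, such that for a.e. $(\mathbf x,y)$

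$$\beta\ge-M\qquad\text{and}\qquad\alpha w+\beta\le V(y,w)\quad\text{for all }w\in\mathbb R.\tag{5}$$

On $C$ define

$$D(\alpha,\beta)=\int\beta\,d\rho-\lambda\|f_\alpha\|_{\mathcal H}^2 .$$

The first lemma provides a best family of lines.

**Lemma 6** *$D$ attains its maximum on $C$ at some $(\alpha,\beta)$, and $|f_\alpha(\mathbf x)|\le R$ for all $\mathbf x\in X$.*

**Proof** Taking $w=0$ and $w=\pm1$ in (5) gives

$$-M\le\beta\le V(y,0)\le M,\qquad|\alpha|\le2M.\tag{6}$$

So $C$ is a bounded subset of $L^2(Z,\rho)\times L^2(Z,\rho)$. It is convex and contains $(0,0)$. It is closed, because an $L^2$-convergent sequence has an a.e. convergent subsequence and (5) passes to pointwise limits.

The functional $D$ is continuous, concave and at most $I[0]$, so Proposition 5 gives a maximizer $(\alpha,\beta)$. From $D(\alpha,\beta)\ge D(0,0)=0$ we get $\lambda\|f_\alpha\|_{\mathcal H}^2\le\int\beta\,d\rho\le I[0]$. The bound on $f_\alpha(\mathbf x)$ now follows from (1). ■

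The second lemma shows that these lines touch the loss.

**Lemma 7** *Let $(\alpha,\beta)$ be as in Lemma 6 and put $f=f_\alpha$. Then $\alpha f(\mathbf x)+\beta=V(y,f(\mathbf x))$ a.e.*

**Proof** At each $(\mathbf x,y)$, let $\ell(w)=\tilde\alpha w+\tilde\beta$ be the right tangent to $V(y,\cdot)$ at $f(\mathbf x)$:

$$\tilde\alpha=\lim_{n\to\infty}n\big[V(y,f(\mathbf x)+\tfrac1n)-V(y,f(\mathbf x))\big],\qquad\tilde\beta=V(y,f(\mathbf x))-\tilde\alpha f(\mathbf x).$$

These formulas show that $\tilde\alpha$ and $\tilde\beta$ are measurable. By Remark 4, $\ell\le V(y,\cdot)$. Since $\ell(f(\mathbf x))\ge0$ and $|f(\mathbf x)|\le R$,

$$\tilde\beta=2\ell(f(\mathbf x))-\ell(2f(\mathbf x))\ge-V(y,2f(\mathbf x))\ge-M .$$

Thus $(\tilde\alpha,\tilde\beta)$ satisfies (5) everywhere and belongs to $C$.

Put $\gamma=\tilde\alpha-\alpha$ and $\delta=\tilde\beta-\beta$. For $0<t\le1$ the pair $(\alpha+t\gamma,\beta+t\delta)$ lies in $C$. Expanding the square and using (4), we obtain

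$$\begin{aligned}0\ge\frac{D(\alpha+t\gamma,\beta+t\delta)-D(\alpha,\beta)}{t}&=\int\delta\,d\rho-2\lambda\langle f_\gamma,f\rangle_{\mathcal H}-t\lambda\|f_\gamma\|_{\mathcal H}^2\\&=\int\big(\gamma f(\mathbf x)+\delta\big)\,d\rho-t\lambda\|f_\gamma\|_{\mathcal H}^2 .\end{aligned}$$

Letting $t\to0$ shows that the last integral is at most $0$. Its integrand equals $V(y,f(\mathbf x))-(\alpha f(\mathbf x)+\beta)$, which is nonnegative a.e. by (5). Hence the integrand vanishes a.e. ■

We can now deduce the theorem.

**Proof of Theorem 1** Take $\alpha$, $\beta$ and $f=f_\alpha$ as in Lemma 7, so that $f$ satisfies (2). Subtracting the equality of Lemma 7 from the second inequality in (5) gives, for a.e. $(\mathbf x,y)$,

$$V(y,w)\ge V(y,f(\mathbf x))+\alpha\,(w-f(\mathbf x))\qquad\text{for all }w\in\mathbb R.\tag{7}$$

Replace $\alpha$ by $\tilde\alpha$ on a measurable null set outside which (6) and (7) hold. This leaves $f_\alpha$ unchanged, and now (7) and $|\alpha|\le2M$ hold everywhere. So $f$ satisfies (3).

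For $h\in\mathcal H$, put $w=f(\mathbf x)+h(\mathbf x)$ in (7) and integrate. By (4), $I[f+h]\ge I[f]-2\lambda\langle f,h\rangle_{\mathcal H}$. Adding $\lambda\|f+h\|_{\mathcal H}^2$ to both sides gives

$$J[f+h]\ge J[f]+\lambda\|h\|_{\mathcal H}^2 .\tag{8}$$

Hence $f_\lambda=f$ is the unique minimizer.

For the converse, let $f\in\mathcal H$ and a measurable $\alpha$ satisfy (7) a.e. Taking $w=f(\mathbf x)\pm1$ shows that $\alpha$ is essentially bounded, so (2) means $f=f_\alpha$. The derivation of (8) used only this identity and (7), so $f$ is the minimizer. ■

## 7. Comments

The subdifferential and duality proofs of Section 2 need an existence principle such as Proposition 5 to obtain $f_\lambda$. To obtain $\alpha$ they need two further tools. One is the sum and chain rules, or a duality theorem. The other is a theorem that moves subgradients or conjugates under the integral sign.

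Here the existence principle is applied once, to $D$ in place of $J$, and both further tools disappear. We never prove that $I$ is continuous, disintegrate $\rho$, or differentiate the loss under an integral. From Hilbert space theory we use only the projection and Riesz theorems. The measurability of $\alpha$ is automatic, because $\alpha$ is found as an element of $L^2$.

The brevity of the proof does not depend on the compactness of $X$ and $Y$.

**Remark 8** *Let $X$ and $Y$ be arbitrary measurable spaces. Suppose that $K$ is bounded and that the functions in $\mathcal H$ are measurable. Replace condition 3 of Definition 2 by the requirement that $\int V(y,w)\,d\rho<\infty$ for each $w\in\mathbb R$. Then Theorem 1 holds with $\alpha$ integrable in place of bounded.*

**Proof** Define $\kappa$ as a supremum. By convexity, $V(y,w)\le V(y,r)+V(y,-r)$ for $|w|\le r$. So $I$ is finite on $\mathcal H$, and the function $\alpha$ in the converse is integrable. Replace the constant $M$ by the integrable function

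$$M(y)=1+V(y,2R+1)+V(y,-2R-1),$$

and in Lemma 6 take $L^2$ with respect to the measure $M^{-1}d\rho$. The set $C$ is still bounded, by (6). The functional $D$ is still continuous, because

$$\Big(\int|g|\,d\rho\Big)^2\le\int M\,d\rho\;\int g^2M^{-1}\,d\rho$$

for every measurable $g$. The rest of Section 6 is unchanged. ■

We do not treat the offset terms of De Vito et al. (2004) or the Banach space penalties of Salzo and Suykens (2016). Neither is part of the theorem of De Vito et al. (2003).
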